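\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathbb N}

\begin{document}

\title[Infinitesimal Motzkin functionals level by level]
{Infinitesimal Motzkin functionals in free and c-free probability, level by level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Lenczewski's theorem on the derivatives of Motzkin
functionals. For alternating centered variables, the theorem says that only a
pyramid path can contribute to the first derivative of a free moment. In the
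c-free case, with the first variable centered for the first functional and the
others for the second, a flat path may follow the pyramid. We write every
orthogonal replica as a simple tensor over the levels. A Motzkin functional then
becomes a product of scalars, one per level, and a single identity between
commuting idempotents evaluates all of them. The same identity leads to the
Motzkin path decomposition of the free and c-free products, so no earlier result
on replicas is assumed. Higher derivatives and the c-free Leibniz rule follow.
\end{abstract}
\maketitle

\section{Introduction}

In Voiculescu's free probability \cite{V}, the mixed moments of a family of
algebras are determined by the marginal functionals. When the marginals depend on
a parameter, the first-order variation of these moments is described by
infinitesimal freeness, due to Belinschi and Shlyakhtenko \cite{BSh}. If
$a_k\in\A_{i_k}$ are centered and $i_1\neq\cdots\neq i_n$, this variation is
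\begin{equation}\label{eq:FN}
\varphi'(a_1\cdots a_n)=\varphi(a_1a_n)\cdots\varphi(a_{m-1}a_{m+1})\,\varphi'(a_m)
\end{equation}
when $n=2m-1$ and $i_k=i_{2m-k}$ for all $k$, and it is zero otherwise. This
formula is found in F\'evrier and Nica \cite{FN} and goes back to the type B
freeness of Biane, Goodman and Nica \cite{BGN}.

Lenczewski \cite{L} recently refined \eqref{eq:FN} to a statement about
individual lattice paths. He had shown in \cite{L3} that an alternating free
moment is a sum over Motzkin words $w=j_1\cdots j_n$,
\begin{equation}\label{eq:intro}
\varphi(a_1\cdots a_n)=\sum_{w\in\M_n}\Phi_w,\qquad
\Phi_w=\Phi\bigl(a_1(j_1)\cdots a_n(j_n)\bigr),
\end{equation}
where the $a(j)$ are certain tensors, called orthogonal replicas, and $\Phi$ is a
tensor product functional. According to the main theorem of \cite{L}, for centered
variables the derivative $\Phi_w'$ is zero unless $w$ is the pyramid
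$12\cdots m\cdots21$, which accounts for all of \eqref{eq:FN}. For the
conditionally free (c-free) product of Bo\.zejko, Leinert and Speicher \cite{BLS},
and suitably centered variables, the surviving words are pyramids followed by a
flat stretch. These are Lemma 7.2 and Theorems 7.1 and 9.1 of \cite{L}. We prove
them together as Theorem \ref{thm:main}, for any family of unital complex algebras
and normalized linear functionals differentiable at zero.

The work lies in evaluating $\Phi_w$ and in establishing \eqref{eq:intro}. In
\cite[Sections 5 and 6]{L}, the complementary idempotents in the replicas are
expanded into sums of tensors, and the resulting arrays are examined for terms
that survive. The levels are then removed from the top downwards by a tower of
conditional expectations. Formula \eqref{eq:intro} is quoted from \cite{L3}, and
its c-free version is referred to the construction in \cite{L1}.

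We group the tensor sites by level, as in \cite[Section 6]{L}, but leave the
complementary idempotents unexpanded. Each replica is then a \emph{simple} tensor,
so the levels can be evaluated independently. Within one level there is an
idempotent $q_i$ for each label $i$, and any two of these with different labels
have the same product $p$, at which moments factorize. This relation gives a
two-line lemma (Lemma \ref{lem:key}), from which $\Phi_w$ is read off with no
expansion and no induction. The lemma also disposes of the words that are not
Motzkin, which is the main step in our proof of \eqref{eq:intro}. As the argument
does not depend on which functionals sit at a given level, the free and c-free
cases are handled at once.

The theorems below are Lenczewski's, and only the argument is offered as new.
Boolean extensions, replicas and the identities \eqref{eq:beta} and
\eqref{eq:same} come from \cite{L1,L2,L3}, and a single level of the construction
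is his tensor model of Boolean independence. The vanishing cases of Lemma
\ref{lem:key} are one-level forms of the remote and conditional orthogonality
relations in \cite[Section 3]{L3}, which were obtained there by expansion. That
paper also expresses Motzkin functionals through Boolean cumulants. Formulas for
the total free moment in terms of Boolean cumulants are due to F\'evrier, Mastnak,
Nica and Szpojankowski \cite{FMNS} and to Jekel and Liu \cite{JL}. Like
\eqref{eq:FN}, they concern the sum in \eqref{eq:intro} rather than its terms, and
we do not use them. Our derivation of the Leibniz rule adapts the differentiation
argument of \cite[Section 2.2]{BSh}.

Sections 2 and 3 contain the definitions and the lemma on idempotents. We evaluate
$\Phi_w$ in Section 4 and prove \eqref{eq:intro} in Section 5. The main theorem and
its higher order version are in Section 6, and the Leibniz rule is in Section 7.

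\section{Motzkin paths and their arcs}

Let $\N=\{1,2,\ldots\}$. In a word $w=j_1\cdots j_n\in\N^n$, we call $j_k$ the
\emph{level} of the position $k$. A position is a \emph{local maximum} if none of
its neighbors has a strictly higher level. Labels $i_1,\ldots,i_n$ from a set $I$
are \emph{alternating} if $i_k\neq i_{k+1}$ for all $k<n$.

\begin{Definition}
The set $\M_n$ of (reduced) \emph{Motzkin words} consists of all $w\in\N^n$ with
$j_1=j_n=1$ and $|j_{k+1}-j_k|\leq1$ for $k<n$. An \emph{arc of level $j$} in
$w\in\M_n$ is a pair $(k,l)$ with $l>k+1$ such that $j_k=j_l=j$ and $j_r>j$ for
$k<r<l$. The connected components of the graph on $\{1,\ldots,n\}$ formed by the
arcs are the blocks of the \emph{level return partition} $\pi(w)$.
\end{Definition}

\begin{Definition}
A word $w\in\M_n$ is \emph{adapted} to alternating labels $i_1,\ldots,i_n$ if
every arc $(k,l)$ satisfies
\begin{equation}\label{eq:adapted}
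i_k=i_l\notin L(k,l):=\{i_r:\ k<r<l,\ j_r=j_k+1\}.
\end{equation}
\end{Definition}

These are the notions of \cite[Section 3]{L}, phrased in terms of arcs. The set
$L(k,l)$ is nonempty, since it contains $i_{k+1}$. All elements of a block have
the same level, and its arcs join its consecutive elements. A Motzkin word cannot
skip a level, so every maximal run of positions above level $j$ is the interior of
an arc of level $j$. In particular, a position is an endpoint of an arc exactly
when it has a higher neighbor. Thus \emph{the singletons of $\pi(w)$ are the local
maxima of $w$}.

\section{Orthogonal replicas as simple tensors}

Let $(\A_i)_{i\in I}$ be unital complex algebras, each with two normalized linear
functionals $\varphi_i$ and $\psi_i$. By the \emph{free case} we mean that
$\psi_i=\varphi_i$ for all $i$. For an idempotent $e$ we write $e^\perp=1-e$.

Let $\widetilde\A_i$ be obtained from $\A_i$ by freely adjoining an idempotent
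$p_i$, keeping the same unit $1_i$. The \emph{Boolean extension} of a normalized
linear functional $\chi$ on $\A_i$ is the functional on $\widetilde\A_i$ given by
\[
\widetilde\chi(b_1p_ib_2\cdots p_ib_s)=\chi(b_1)\chi(b_2)\cdots\chi(b_s),
\qquad b_1,\ldots,b_s\in\A_i.
\]
It satisfies $\widetilde\chi(xp_iy)=\widetilde\chi(x)\widetilde\chi(y)$ for all
$x,y\in\widetilde\A_i$. The \emph{Boolean cumulants} of $\chi$ are
\begin{equation}\label{eq:beta}
\beta^\chi(b_1,\ldots,b_s)=\widetilde\chi(b_1p_i^\perp b_2\cdots p_i^\perp b_s).
\end{equation}
Indeed, multiplying out gives the usual signed sum over interval partitions. In
particular, $\beta^\chi(b)=\chi(b)$ and $\beta^\chi(b,c)=\chi(bc)-\chi(b)\chi(c)$.

\begin{Definition}
Take the tensor product of copies of $\widetilde\A_i$ over all \emph{sites}
$(i,j)\in I\times\N$. Let $\Phi$ be the product of the functionals
$\widetilde\varphi_i$ at the sites $(i,1)$ and $\widetilde\psi_i$ at the sites
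$(i,j)$ with $j>1$. Let $P_{i,j}$ be the tensor with $p_h$ at each site $(h,j')$
such that $h\neq i$ and $j'\geq j$, and with units elsewhere. Put $P_{i,0}=0$. The
\emph{orthogonal replicas} of $a\in\A_i$ are
\[
a(j)=(a)_{i,j}\,(P_{i,j}-P_{i,j-1}),\qquad j\in\N,
\]
where $(a)_{i,j}$ has $a$ at the site $(i,j)$ and units elsewhere. For
$a_k\in\A_{i_k}$ and $w\in\N^n$, set
\[
\Phi_w(a_1,\ldots,a_n)=\Phi\bigl(a_1(j_1)\cdots a_n(j_n)\bigr).
\]
The $\Phi_w$ with $w\in\M_n$ are the \emph{Motzkin functionals}.
\end{Definition}

In \cite{L} these functionals are denoted $\widetilde\Phi_w$, the symbol $\Phi_w$
being reserved for the free case. A site that carries only units and copies of its
idempotent contributes the factor $1$ to $\Phi$. Hence any given moment can be
computed with finitely many labels and levels, and we may treat all tensor products
as finite.

The sites of one level form the algebra $\mathcal B=\bigotimes_i\widetilde\A_i$.
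Thus $\Phi=\bigotimes_j\omega_j$, where $\omega_1=\bigotimes_i\widetilde\varphi_i$
and $\omega_j=\bigotimes_i\widetilde\psi_i$ for $j>1$. We regard each
$\widetilde\A_i$ as a subalgebra of $\mathcal B$ and put
\[
p=\prod_h p_h,\qquad q_i=\prod_{h\neq i}p_h.
\]
These idempotents commute with each other, $q_i$ commutes with $\widetilde\A_i$,
and
\begin{equation}\label{eq:rel}
q_iq_h=p\quad(i\neq h),\qquad pq_i^\perp=0,\qquad
\omega_j(xpy)=\omega_j(x)\omega_j(y)\quad(x,y\in\mathcal B).
\end{equation}

For $j>1$, the tensors $P_{i,j}$ and $P_{i,j-1}$ differ only at level $j-1$, where
they have $1$ and $q_i$, respectively. So a replica of $a\in\A_i$ is a simple
tensor over the levels:
\[
a(j)=1\otimes\cdots\otimes1\otimes q_i^\perp\otimes
\underbrace{aq_i}_{\text{level }j}\otimes\, q_i\otimes q_i\otimes\cdots.
\]
For $j=1$ it begins with $aq_i$. Consequently, for every $w\in\N^n$,
\begin{equation}\label{eq:rows}
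\Phi_w(a_1,\ldots,a_n)=\prod_j\omega_j(x_{j,1}\cdots x_{j,n}),\qquad
x_{j,k}=\begin{cases}
q_{i_k}&\text{if }j_k<j,\\
a_kq_{i_k}&\text{if }j_k=j,\\
q_{i_k}^\perp&\text{if }j_k=j+1,\\
1&\text{if }j_k>j+1.
\end{cases}
\end{equation}
We call $x_{j,1}\cdots x_{j,n}$ \emph{row $j$}. If $j_k\leq j$, then $x_{j,k}$ is
unchanged when multiplied by $q_{i_k}$ on either side. The following lemma
therefore evaluates the part of a row between two such positions.

\begin{Lemma}\label{lem:key}
For $i,h\in I$ and a nonempty finite set $L\subseteq I$,
\[
q_i\Bigl(\prod_{g\in L}q_g^\perp\Bigr)q_h=
\begin{cases}
p_i^\perp q_i&\text{if }i=h\notin L,\\
0&\text{otherwise.}
\end{cases}
\]
\end{Lemma}

\begin{proof}
If $i\neq h$, the left side is $p\prod_g q_g^\perp=0$. If $i=h$, it is
$\prod_g(q_iq_g^\perp)$, and $q_iq_g^\perp$ is zero for $g=i$ and is the idempotent
$q_i-p=p_i^\perp q_i$ for $g\neq i$.
\end{proof}

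\section{Evaluation of Motzkin functionals}

If a block $V=\{k_1<\cdots<k_s\}$ of $\pi(w)$ carries a single label $i$, we write
\[
\gamma_V=\begin{cases}
\beta^{\varphi_i}(a_{k_1},\ldots,a_{k_s})&\text{if $V$ has level $1$},\\
\beta^{\psi_i}(a_{k_1},\ldots,a_{k_s})&\text{otherwise.}
\end{cases}
\]
In the free case, the next statement is \cite[Theorem 6.1]{L}.

\begin{Theorem}\label{thm:factor}
Let $a_k\in\A_{i_k}$ have alternating labels and let $w\in\M_n$. Then
\[
\Phi_w(a_1,\ldots,a_n)=\prod_{V\in\pi(w)}\gamma_V
\]
if $w$ is adapted to the labels, and $\Phi_w(a_1,\ldots,a_n)=0$ if it is not.
\end{Theorem}

\begin{proof}
Fix $j$. Whenever $j_k,j_{k+1}\leq j$, we may insert $q_{i_k}q_{i_{k+1}}=p$ between
$x_{j,k}$ and $x_{j,k+1}$, and by \eqref{eq:rel} the moment of row $j$ factorizes
there. Cut the row at all these gaps. The uncut gaps are exactly those under the
arcs of level $j$. So the pieces are the single positions below level $j$, each
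contributing $\omega_j(q_{i_k})=1$, and the intervals $[k_1,k_s]$ spanned by the
blocks $V=\{k_1<\cdots<k_s\}$ of level $j$.

Apply Lemma \ref{lem:key} to each arc $(k,l)$ of such a block, with $L=L(k,l)$. If
some arc violates \eqref{eq:adapted}, the piece is zero. Otherwise $V$ carries a
single label $i$ and the piece equals
\[
a_{k_1}p_i^\perp a_{k_2}\cdots p_i^\perp a_{k_s}\,q_i,
\]
whose moment is $\gamma_V$ by \eqref{eq:beta}. Now multiply over $j$, using
\eqref{eq:rows}.
\end{proof}

\begin{Example}
For $w=12321$ and labels $(i,h,g,h,i)$ with $i\neq h\neq g$, the first three rows
and their moments are shown below. Column $k$ lists the entries of $a_k(j_k)$. All
higher rows have moment $1$.
\[
\begin{array}{c|ccccc|l}
j=3&q_i&q_h&a_3q_g&q_h&q_i&\psi_g(a_3)\\[3pt]
j=2&q_i&a_2q_h&q_g^\perp&a_4q_h&q_i&\beta^{\psi_h}(a_2,a_4)\\[3pt]
j=1&a_1q_i&q_h^\perp&1&q_h^\perp&a_5q_i&\beta^{\varphi_i}(a_1,a_5)
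\end{array}
\]
\end{Example}

\section{Decomposition of product functionals}

Let $\star_i\A_i$ be the free product with identified units. The \emph{c-free
product} of the pairs $(\varphi_i,\psi_i)$ is the normalized linear functional
$\varphi$ on $\star_i\A_i$ such that
\begin{equation}\label{eq:cfree}
\varphi(a_1\cdots a_n)=\varphi_{i_1}(a_1)\cdots\varphi_{i_n}(a_n)
\end{equation}
whenever the labels alternate and $a_k\in\ker\psi_{i_k}$ for all $k$. It is unique,
because these products and the unit span $\star_i\A_i$. In the free case it is the
free product of the $\varphi_i$.

\begin{Lemma}\label{lem:motzkin}
If $a_k\in\A_{i_k}$ have alternating labels and $w\in\N^n\setminus\M_n$, then
$\Phi_w(a_1,\ldots,a_n)=0$.
\end{Lemma}

\begin{proof}
By \eqref{eq:rel}, we may put $p$ at both ends of a row without changing its
moment. If $j_1>1$, row $j_1-1$ then begins with $pq_{i_1}^\perp=0$. The case
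$j_n>1$ is symmetric. So let $j_1=j_n=1$, and let $k$ be the least position with
$|j_{k+1}-j_k|\geq2$.

If the jump is upward, consider row $j=j_{k+1}-1$. Either $k=1$ or
$j_{k-1}\leq j_k+1\leq j$, and in both cases we may insert $p$ before $x_{j,k}$. But
$p\,x_{j,k}x_{j,k+1}=pq_{i_k}q_{i_{k+1}}^\perp=0$.

If the jump is downward, put $j=j_k-1\geq2$, and let $r$ be the last position before
$k$ with $j_r\leq j$. There is no earlier jump, so $j_r=j$. If $i_r\neq i_{k+1}$,
row $j$ vanishes by Lemma \ref{lem:key}, applied between the positions $r$ and
$k+1$. If $i_r=i_{k+1}$, row $j-1$ vanishes, since its entries from $r$ to $k+1$
multiply to $q_{i_r}^\perp\,q_{i_{k+1}}x_{j-1,k+1}=0$.
\end{proof}

\begin{Theorem}\label{thm:sum}
If $a_k\in\A_{i_k}$ have alternating labels, then the c-free product satisfies
\[
\varphi(a_1\cdots a_n)=\sum_{w\in\M_n}\Phi_w(a_1,\ldots,a_n).
\]
\end{Theorem}

\begin{proof}
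We have $P_{i,j}P_{i,j'}=P_{i,\min(j,j')}$, and these tensors have units at all
sites of label $i$. Hence, for $a,b\in\A_i$,
\begin{equation}\label{eq:same}
a(j)b(j')=\delta_{j,j'}\,(ab)(j),\qquad \sum_{j=1}^N1_i(j)=P_{i,N}.
\end{equation}
For arbitrary labels put
\[
F(a_1,\ldots,a_n)=\sum_{w\in\N^n}\Phi_w(a_1,\ldots,a_n),\qquad F(\emptyset)=1.
\]
By the first identity, this sum is unchanged when two neighbors with the same label
are replaced by their product. Doing so until the labels alternate, we see from
Lemma \ref{lem:motzkin} that it has finitely many nonzero terms. The sum is also
unchanged when an argument $1_i$ is deleted. Indeed, fix the other levels and sum
over the level of $1_i$ up to a large $N$. This produces $P_{i,N}$, which can be
dropped, since it only puts idempotents at sites that carry no variable.

Thus the multilinear maps $F$ respect the defining relations of $\star_i\A_i$ and
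give a normalized linear functional on it. For alternating labels only Motzkin words
contribute, so it remains to check \eqref{eq:cfree}. Let $a_k\in\ker\psi_{i_k}$ for
all $k$. A Motzkin word other than $1^n$ has a local maximum above level $1$, so it
contributes zero by Theorem \ref{thm:factor}. The word $1^n$ contributes
$\prod_k\varphi_{i_k}(a_k)$.
\end{proof}

\section{Derivatives of Motzkin functionals}

\begin{Definition}
A \emph{deformation of order $d\geq1$} consists of normalized linear functionals
$\varphi_{i,t},\psi_{i,t}$ on $\A_i$, defined for $t$ near $0$ and equal to
$\varphi_i,\psi_i$ at $t=0$, whose values at each $a\in\A_i$ have expansions of the
form
\[
f_t=f+f't+\cdots+f^{(d)}\,t^d/d!+o(t^d).
\]
In the free case we require $\psi_{i,t}=\varphi_{i,t}$ for all $i$ and $t$.
\end{Definition}

Sections 3--5 apply for each fixed $t$ and give $\gamma_{V,t}$, $\Phi_{w,t}$ and
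$\varphi_t$. Their values are polynomials in finitely many marginal moments, so they
have expansions of the same form. This defines their derivatives at $t=0$.

For given labels, put $\eta_1=\varphi_{i_1}$ and $\eta_k=\psi_{i_k}$ for $k>1$. The
tuple $(a_1,\ldots,a_n)$ is \emph{centered} if $\eta_k(a_k)=0$ for all $k$. In the
free case this has the usual meaning. A local maximum $k$ of $w\in\M_n$ is
\emph{special} if $k=1$ or $j_k>1$, and for such $k$ we have
$\gamma_{\{k\}}=\eta_k(a_k)$. Finally, for $1\leq m\leq(n+1)/2$, let
\[
w_m=12\cdots m\cdots21\;1^{n-2m+1}\in\M_n.
\]
This is a pyramid followed by a flat stretch. In particular, $w_1=1^n$.

\begin{Theorem}\label{thm:main}
Fix a deformation of order $1$, and let $a_k\in\A_{i_k}$ have alternating labels.
Write $\Phi_w'=\Phi_w'(a_1,\ldots,a_n)$ for $w\in\M_n$.
\begin{enumerate}
\item We have $\varphi'(a_1\cdots a_n)=\sum_{w\in\M_n}\Phi_w'$. Here
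\[
\Phi_w'=\sum_{V\in\pi(w)}\gamma_V'\prod_{U\in\pi(w),\,U\neq V}\gamma_U
\]
if $w$ is adapted to the labels, and $\Phi_w'=0$ if it is not.
\item If the tuple is centered, then $\Phi_w'=0$ unless $w$ is one of the $w_m$, and
\begin{equation}\label{eq:main}
\Phi_{w_m}'=\eta_m'(a_m)\prod_{k=1}^{m-1}\delta_{i_k,i_{2m-k}}\,\eta_k(a_ka_{2m-k})
\prod_{k=2m}^{n}\varphi_{i_k}(a_k),
\end{equation}
where a factor with unequal labels is read as zero.
\item In the free case, if the tuple is centered, then $\Phi_w'=0$ unless $n=2m-1$,
$w=12\cdots m\cdots21$ and $i_k=i_{2m-k}$ for all $k$. When these conditions hold,
\[
\varphi'(a_1\cdots a_n)=\Phi_w'=
\varphi_{i_1}(a_1a_n)\cdots\varphi_{i_{m-1}}(a_{m-1}a_{m+1})\,\varphi_{i_m}'(a_m).
\]
If no word satisfies them, then $\varphi'(a_1\cdots a_n)=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (1) is the derivative of Theorems \ref{thm:factor} and \ref{thm:sum}.

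For (2), suppose that $\Phi_w'\neq0$ and $w\neq1^n$. Each special local maximum
contributes a factor $O(t)$ in Theorem \ref{thm:factor}, so there is at most one. A
position $m$ of maximal level is a special local maximum, and $m>1$. Hence position
$1$ is not a local maximum, that is, $j_2=2$. Start at any position above level $1$
and move to a higher neighbor for as long as possible. Such a walk never turns back,
and it stops at a special local maximum, which must be $m$. Starting it at position
$2$ and at the last position above level $1$, we see that $w$ rises strictly to $m$,
falls strictly to level $1$ and stays there. Thus $w=w_m$.

The arcs of $w_m$ are the pairs $(k,2m-k)$, of level $k$, for $k<m$. Its singletons
are $\{m\}$ and $\{2m\},\ldots,\{n\}$. Since $L(k,2m-k)=\{i_{k+1},i_{2m-k-1}\}$ and
the labels alternate, condition \eqref{eq:adapted} reduces to $i_k=i_{2m-k}$. As
$\gamma_{\{m\}}=\eta_m(a_m)=0$, only the term $V=\{m\}$ survives in (1). As
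$\eta_k(a_k)=0$, the block $\{k,2m-k\}$ contributes $\eta_k(a_ka_{2m-k})$. This
proves \eqref{eq:main}.

In the free case, the last product in \eqref{eq:main} is zero unless it is empty,
that is, unless $n=2m-1$. This proves (3).
\end{proof}

For $w=1^n$ and arbitrary alternating variables, part (1) gives
$\sum_k\varphi_{i_k}'(a_k)\prod_{l\neq k}\varphi_{i_l}(a_l)$, the formula of
infinitesimal Boolean independence. The higher order results
\cite[Theorems 8.1 and 9.3]{L} are equally direct.

\begin{Corollary}
Fix a deformation of order $d$ and a centered tuple with alternating labels. Then
$\varphi^{(d)}(a_1\cdots a_n)=\sum_{w\in\M_n}\Phi_w^{(d)}$. For $w\in\M_n$, let $S$
be the set of its special local maxima or, in the free case, of all its local maxima.
If $w$ is not adapted or $|S|>d$, then $\Phi_w^{(d)}=0$. Otherwise
\[
\Phi_w^{(d)}=d!\sum_{(d_V)}\ \prod_{V\in\pi(w)}\frac{\gamma_V^{(d_V)}}{d_V!},
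\]
where the integers $d_V\geq0$ have sum $d$ and $d_{\{k\}}\geq1$ for $k\in S$.
\end{Corollary}

\begin{proof}
Take the coefficient of $t^d$ in Theorems \ref{thm:factor} and \ref{thm:sum}, and
use $\gamma_{\{k\}}=0$ for $k\in S$.
\end{proof}

\section{The Leibniz rule for conditional freeness}

Now let the $\A_i$ be unital subalgebras of an algebra $\A$ with linear functionals
$\varphi,\psi,\varphi',\psi'$ such that $\varphi(1)=\psi(1)=1$ and
$\varphi'(1)=\psi'(1)=0$. Let $\varphi_i,\psi_i,\varphi_i',\psi_i'$ be their
restrictions to $\A_i$. In \cite[Definition 9.4]{L}, the family is called
\emph{infinitesimally conditionally free} if it is c-free for $(\varphi,\psi)$, that
is, \eqref{eq:cfree} holds in $\A$, if it is infinitesimally free for $(\psi,\psi')$,
and if
\begin{equation}\label{eq:leibniz}
\varphi'(a_1\cdots a_n)=\sum_{m=1}^n\eta_m'(a_m)\,
\varphi(a_1\cdots a_{m-1}a_{m+1}\cdots a_n)
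\end{equation}
for all centered tuples with alternating labels. The explicit form of this
definition, \cite[Theorem 9.2]{L}, follows from the next statement.

\begin{Theorem}
Suppose that the $\A_i$ are c-free for $(\varphi,\psi)$. For every centered tuple
with alternating labels, the right side of \eqref{eq:leibniz} equals the sum of the
right sides of \eqref{eq:main} over $1\leq m\leq(n+1)/2$.
\end{Theorem}

\begin{proof}
Let $\theta_t$ be the c-free product of the pairs
$(\varphi_i+t\varphi_i',\psi_i+t\psi_i')$. By uniqueness, $\theta_0$ is the
composition of $\varphi$ with the canonical map $\star_i\A_i\to\A$. Every Motzkin
word has a special local maximum, so by Theorems \ref{thm:factor} and \ref{thm:sum}
a c-free product vanishes on the product of any centered alternating tuple. For the
deformed functionals this says that
\[
\theta_t\bigl((a_1-t\eta_1'(a_1))\cdots(a_n-t\eta_n'(a_n))\bigr)=0.
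\]
The coefficient of $t$ shows that $\theta'(a_1\cdots a_n)$ is the right side of
\eqref{eq:leibniz}. By Theorem \ref{thm:main}, it is also the stated sum.
\end{proof}

\begin{Remark}
Two index ranges above differ from those printed in \cite{L}. The condition $n=2m+1$
in Theorem 7.1(2) of that paper should read $n=2m-1$, as in its formula (1.2). The
upper limit $\lfloor n/2\rfloor$ in its formula (9.11) should read
$\lfloor(n+1)/2\rfloor$, so that the full pyramid is included for odd $n$, as it is
in Example 9.2 there.
\end{Remark}

\end{document}
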